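# Lifting Cloned ATSP Facets to the Time-dependent Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abeledo, Fukasawa, Pessoa and Uchoa showed that subtour elimination cuts become facets of the time-dependent traveling salesman polytope when their late arcs are dropped. We extend this to every facet of the asymmetric traveling salesman polytope other than a nonnegativity bound. We assume that each node is replaced by at least three clones and that at least half of the customers are clones of the depot. Dropping the late arcs then gives a valid cut, and some facet agrees with this cut on the right-hand side and on every arc used by a tight tour. The unused arcs lie near the two ends of the horizon, and in general we prove only that suitable coefficients for them exist. Subtour cuts have no unused arcs. For combs whose teeth split into parts of one common size, at least three, we give every coefficient in closed form.

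## 1. The Time-dependent Traveling Salesman Problem

In the Time-dependent Traveling Salesman Problem (TDTSP), a tour leaves a depot, visits $n$ customers and returns. The price of an arc depends on how many customers have already been visited. When it does not, we have the Asymmetric Traveling Salesman Problem (ATSP). Every ATSP inequality is therefore valid for the TDTSP, but it need not be strong there.

## 2. Motivation

Abeledo, Fukasawa, Pessoa and Uchoa [1] observed that the known ATSP facets give faces of low dimension in the TDTSP polytope. They repaired this for one family: the subtour elimination cut on a set $S$ becomes a facet if only the entries into $S$ up to time $n-|S|$ are counted. The closest later works are the following.

- White (2010) [9] adapts lifted cycle inequalities and obtains facets of the submissive of the polytope.
- Miranda-Bront, Méndez-Díaz and Zabala (2014) [5] give further valid inequalities and facets.
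- Soulignac [8] extends the lifted subtour cuts to intervals of positions. These cuts still concern a single set of customers.

We know of no theorem that transfers arbitrary ATSP facets to the TDTSP, or of TDTSP facets obtained from combs. We prove two results.

- **Theorem 2** extends the theorem of [1] to all nontrivial ATSP facets with cloned nodes. Each class of clones must have at least three members, and the class of the depot must be large; half of the customers is enough. Every nontrivial ATSP facet on $p+1$ nodes thus yields TDTSP facets for all $n\ge 6p$. The case $p=1$ is the lifted subtour theorem for $3\le |S|\le n-3$.
- **Theorem 7** gives explicit lifted comb facets when the classes inside the teeth have equal size.

Dropping late arcs is the idea of [1]. Cloning is due to Balas and Fischetti [2]. The metric form of Section 4 is the tight triangular form of Naddef and Rinaldi [6] and Chopra and Rinaldi [3].

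## 3. Picard & Queyranne Formulation

Let $N=\{1,\dots,n\}$ be the customers and $0$ the depot. A tour is a permutation $\pi$ of $N$. We use the variables of Picard and Queyranne [7] as modified in [1]. For $i\ne j$ and $1\le t\le n-1$, the arc $(i,j,t)$ lies in *layer* $t$, and $x^t_{i,j}=1$ exactly when $\pi_t=i$ and $\pi_{t+1}=j$. The polytope $P_n$ is the convex hull of these vectors.

We write $y^t_i$ for the indicator of $\pi_t=i$. On $P_n$,
$$y^t_i=\sum_j x^t_{i,j}\quad(t<n),\qquad y^t_i=\sum_h x^{t-1}_{h,i}\quad(t>1),\qquad \sum_t y^t_i=1 .$$

## 4. ATSP Cuts

Let $K=\{0,\dots,p\}$, and let $d:K\times K\to\mathbb R$ satisfy
$$d(a,a)=d(a,0)=0,\qquad d(a,c)\le d(a,b)+d(b,c)\qquad(a,b,c\in K).\tag{1}$$
Taking $c=0$ shows that $d\ge0$.

A *round* is a word over $K$ that starts and ends with $0$ and contains every letter. It is *simple* if it describes a Hamiltonian circuit. For $f:K\times K\to\mathbb R$ with zero diagonal, $f(R)$ is the sum of $f$ over the consecutive pairs of $R$. The *length* of $R$ is $d(R)$, and $\delta$ denotes the minimum length. Repeating a letter next to itself preserves the length, and deleting an interior letter never increases it.

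We call $d$ a *facet metric* if $\delta>0$ and every $f$ that is constant on the shortest rounds has the form
$$f(a,b)=\lambda d(a,b)+v_b-v_a .$$
The simplest example is $p=1$ with $d(0,1)=1$. The next lemma is standard in the graphical approach [3, 6].

**Lemma 1.** *Let $\sum_{a\ne b} d(a,b)x_{a,b}\ge\delta$ define a facet of the ATSP polytope on $K$ that is not given by a nonnegativity bound. By adding degree equations we can arrange that (1) holds and that every $b$ satisfies $d(a,b)+d(b,c)=d(a,c)$ for some distinct $a,c\ne b$. In any such form, $d$ is a facet metric.*

*Proof.* For each $b$, add a constant to the arcs entering $b$ so that the minimum of $d(a,b)+d(b,c)-d(a,c)$ over distinct $a,c\neq b$ is zero. Summing the triangle inequalities for $(a,b,c)$ and $(b,a,c)$ gives $d(a,b)+d(b,a)\ge0$. Replacing $d(a,b)$ by $d(a,b)+d(b,0)-d(a,0)$ then gives (1). By deleting letters we see that the right-hand side is the minimum length of a round. It is positive, since otherwise (1) would force $d=0$.

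Let $f$ be constant on the shortest rounds. The degree equations describe the affine hull of the ATSP polytope, so
$$f(a,b)=\lambda d(a,b)+v_b-v_a+\eta_b\qquad(a\neq b).$$
Given $b$, choose $a,c$ as in the statement. Some tour of the facet uses $(a,c)$, because the facet is not $x_{a,c}=0$. Inserting a second $b$ there gives another shortest round. Hence $\eta_b=0$. ∎

To clone the nodes, partition $N$ into *classes* $S_0,\dots,S_p$. Write $\kappa(i)=a$ for $i\in S_a$, and put $\kappa(0)=0$. The cloned ATSP cut has coefficient $d(\kappa(i),\kappa(j))$ on the arc $(i,j)$ and right-hand side $\delta$.

## 5. Lifted ATSP Cuts

Put
$$m=\min_{a\ne0}|S_a|,\qquad z=|S_0|,\qquad w=n-z-m,\qquad L=n-m+1=z+w+1 .$$
Dropping the last $m-1$ layers from the cloned cut gives the *truncated cut*
$$\ell(x):=\sum_{i\in N}d(0,\kappa(i))\,y^1_i+\sum_{t=1}^{n-m}\sum_{i\neq j}d(\kappa(i),\kappa(j))\,x^t_{i,j}\ \ge\ \delta .\tag{2}$$
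A tour is *tight* if it satisfies (2) with equality. An arc is *live* if some tight tour uses it, and *dead* otherwise.

**Theorem 2.** *Let $d$ be a facet metric, $m\ge3$ and $z\ge w+3$.*

1. *Inequality (2) is valid for $P_n$. Every dead arc has an end outside $S_0$ and lies in a layer $t\le w$ or $z<t\le L$. If $p=1$, there are no dead arcs.*
2. *Inequality (2) defines a facet of the face of $P_n$ on which the dead arcs vanish.*
3. *Some facet-defining inequality of $P_n$ has right-hand side $\delta$ and the same coefficient as (2) on every live arc.*

The condition $z\ge w+3$ reads $2z\ge n-m+3$, so it holds whenever $z\ge n/2$. If $S_1,\dots,S_p$ are fixed and $n$ grows, part 3 prescribes all but $O(n)$ of the $n(n-1)^2$ coefficients. For $p=1$, inequality (2) is the lifted subtour elimination cut on $S_1$, and the hypotheses become $3\le|S_1|\le n-3$.

We keep these hypotheses through Section 6.

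The *head* of a tour is the sequence $\sigma_1,\dots,\sigma_L$ of its first $L$ customers, padded with $\sigma_0=\sigma_{L+1}=0$. The other $m-1$ customers are *parked*. No class $S_a$ with $a\neq0$ can be wholly parked. So the word $\kappa(\sigma_0)\cdots\kappa(\sigma_{L+1})$ is a round, and $\ell(x)$ is its length. This proves that (2) is valid and that tightness depends only on the head. We will use three facts.

- **(H1)** Relabeling nodes within classes preserves tightness. So does any sequence of deletions, and of insertions next to an entry of the same class, whose final result is a head. Indeed, no step increases the length. In particular, nodes of $S_0$ may be inserted at either end.
- **(H2)** Choose any $m-1$ parked nodes and any simple shortest round. List the other nodes class by class along the round, dividing those of $S_0$ between the two ends at will. This is a tight head.
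- **(H3)** If some tight head ends in class $a$, then each $i\in S_a$ ends a tight head with any prescribed parked set avoiding $i$. For $a=0$ this is (H2). For $a\ne0$, apply (H2) to a simple shortest round ending in $a,0$, obtained by deleting letters.

**Lemma 3.** *The dead arcs are located as stated in Theorem 2. Moreover, some tour uses only live arcs and is not tight.*

*Proof.* Every pair $a\ne b$ occurs consecutively in a shortest round. Otherwise its indicator $f$ vanishes on these rounds, so $f(a',b')=\lambda d(a',b')+v_{b'}-v_{a'}$ with $\lambda\delta=0$. This contradicts $f(a,b)+f(b,a)=1$. Deleting letters makes the round simple, after a cyclic rotation if $a$ or $b$ is $0$.

By (H2), all arcs in layers $t>L$ are live. Next, park $m-1$ nodes outside $S_0$. The head in (H2) then contains a block of $w+1$ nodes outside $S_0$, preceded by any number from $0$ to $z$ of nodes of $S_0$. This places any pair $a\ne b$ in any layer $w<t\le z$. It does the same for $a=b\ne0$ when $p\ge2$, if we park nodes of another class. When $p=1$, park one node of $S_0$ and $m-2$ nodes of $S_1$ instead.

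Putting the block last or first places the pair $0,0$ in every layer $t\le z-1$ or $w+2\le t<L$, hence in every layer below $L$. By (H3), the arcs of layer $L$ that leave $S_0$ are live, and for $p=1$ all arcs of that layer are live.

For the last claim, choose $a$ with $d(0,a)>0$. It exists because $d(b,a)\le d(0,a)$ and $\delta>0$. In (H2), park two nodes of $S_0$ and $m-3$ nodes of $S_a$. The nonzero classes that precede $S_a$ have at most $w$ nodes. So we can arrange that positions $w+1,w+2,w+3$ belong to $S_a$ and position $L$ belongs to $S_0$. Exchange the node in position $w+2$ with a parked node of $S_0$. All arcs of the new tour are live, and its length is $\delta+d(0,a)$. ∎

Call two linear functions of $x$ *equivalent* if on $P_n$ they differ by a constant plus a combination of dead variables. The main step is the following proposition, proved in Section 6.

**Proposition 4.** *Every linear function that is constant on the tight tours is equivalent to a multiple of $\ell$.*

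*Proof of Theorem 2.* Part 1 has been proved. Part 2 follows from Proposition 4 and the non-tight tour of Lemma 3.

For part 3, write $\ell-\delta$ on $P_n$ as a positive combination of facet-defining affine functions $\psi\ge0$. Each of them vanishes on the tight tours. By Proposition 4, each has the form $\lambda(\ell-\delta)+\gamma x$ with $\gamma$ supported on the dead arcs. At least one is positive at the non-tight tour of Lemma 3, and for that one $\lambda>0$. Divide it by $\lambda$. ∎

## 6. Equations of the Face

We prove Proposition 4. Let $\varphi$, with coefficients $\varphi^t(i,j)$, be constant on the tight tours. We repeatedly replace it by an equivalent function.

### Removing the last layers

Take distinct $i,j\in N\setminus S_0$ and distinct $r,r'\in S_0$. In (H2), park $r$, $r'$ and $m-3$ nodes of $S_1\setminus\{i,j\}$, and end the tour with $r,r'$. Let the head end with the remaining nodes of $S_0$. Each nonzero class has at least three nodes in the head, so we can make $i$ and $j$ nonadjacent.

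Suppose that $i$ precedes $j$, and consider two changes:

- delete $i$ from the head, insert $r$ at its front, and put $i$ in position $n-1$;
- delete $j$ from the head, insert $r'$ just before its last node, and put $j$ in position $n$.

If $j$ precedes $i$, exchange the two insertion points. Applying either change or both preserves tightness, and layer $n-1$ is the only layer affected by both. Comparing the four tours gives
$$\varphi^{n-1}(i,j)+\varphi^{n-1}(r,r')=\varphi^{n-1}(r,j)+\varphi^{n-1}(i,r').\tag{3}$$

With $i,j$ fixed, (3) shows that $\varphi^{n-1}$ has the additive form $\alpha(r)+\beta(r')$ inside $S_0$. Subtract this additive function, with $\alpha$ and $\beta$ extended by zero. Since $z\ge3$, (3) now shows that $\varphi^{n-1}(r,j)$ does not depend on $r$, that $\varphi^{n-1}(i,r')$ does not depend on $r'$, and that $\varphi^{n-1}(i,j)$ is their sum. Hence $\varphi^{n-1}$ is additive on all arcs. The last layer therefore contributes a combination of the $y_i^{n-1}$ and the $y^n_j=1-\sum_{t<n}y^t_j$, which we move to earlier layers.

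Now let $t=n-2,\dots,L$ in turn, and assume that the layers after $t$ have zero coefficients. Suppose that some tight tour has $i$ in position $t$. By (H2) and (H3), for all distinct $j,j'\ne i$ there is a tight tour with $i,j,j'$ in positions $t,t+1,t+2$. Swapping $j$ and $j'$ gives $\varphi^t(i,j)=\varphi^t(i,j')$. Up to dead variables, layer $t$ thus contributes a combination of the $y^t_i$, and we move it to layer $t-1$.

### Two lemmas on heads

The function $\varphi$ now depends only on the head. For symmetry we allow terms $\varphi^0(0,j)y^1_j$ and $\varphi^L(i,0)y^L_i$, so that a head has *cost*
$$\varphi(\sigma)=\sum_{t=0}^{L}\varphi^t(\sigma_t,\sigma_{t+1}).$$
A triple $(i,j,t)$ of this sum is called live if it occurs in a tight head. For $t\in\{0,L\}$, a triple that is not live stands for a sum of dead variables.

Let $\mathcal T$ be the space of coefficient arrays spanned by:

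- the unit vectors of the triples that are not live;
- the indicators of whole layers;
- the *flow arrays*, equal to $1$ on the triples entering a node $i$ in a position $s\in\{1,\dots,L\}$ and to $-1$ on those leaving it.

Adding an element of $\mathcal T$ gives an equivalent function, and $\mathcal T$ is invariant under relabeling within classes.

The arguments on heads do not use the normalization $d(a,0)=0$. Each therefore has a *mirror* version, obtained by reversing heads and transposing $d$. Note also that $4\le L\le 2z-2$.

**Lemma 5.** *Let a tight head have $h,i,k$ in positions $s-1,s,s+1$, where $1\le s\le L$. Let $v\in N$ be absent from its positions $1,\dots,s+1$. Suppose that $\kappa(v)=\kappa(i)$, or that $\kappa(v)=\kappa(h)$ and $\kappa(i)=\kappa(k)$. Then $(h,v,s-1)$ and $(v,k,s)$ are live, and*
$$\varphi^{s-1}(h,i)+\varphi^s(i,k)=\varphi^{s-1}(h,v)+\varphi^s(v,k).$$

*Proof.* If $v$ is parked, replace $i$ by $v$ and compare the two tight heads.

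Otherwise $v$ lies beyond position $s+1$. Let $q$ be a parked node. Suppose that its class occurs in one of the positions $s+1,\dots,L+1$. Insert $q$ next to that entry, to the right of $k$, and delete $v$. This reduces the claim to the first case.

In the remaining case the class of $q$ occurs in a position at most $s$. Write the head as $X\,i\,k\,Y$, where $X$ ends in $h$. Obtain $X'$ from $Xi$ by inserting $q$ next to an entry of its class and deleting $i$. Obtain $Y'$ from $Y$ by inserting $i$ next to $v$ or just after $k$, according to its class, and deleting $v$. By (H1), the four heads
$$X\,i\,k\,Y,\qquad X\,v\,k\,Y',\qquad X'\,k\,Y,\qquad X'\,k\,Y'$$
are tight, and all have $k$ in position $s+1$. The last two show that $kY$ and $kY'$ have the same cost. The first two then give the claim. ∎

**Lemma 6.** *Let $0\le t\le z-1$, and let some tight head have classes $a,b$ in positions $t,t+1$. Then there is such a head whose positions $1,\dots,t+1$ contain neither all of $S_a$ nor all of $S_b$.*

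*Proof.* Call a class *exhausted* if it lies within these positions. The class $S_0$ can be exhausted only if $t+1=z$ and $a=b=0$. In that case use (H2) with $w+1$ nodes outside $S_0$ followed by all of $S_0$. This works because $w+1<t$.

Now let $c\in\{a,b\}\setminus\{0\}$ be exhausted. Some $v\in S_c$ lies before position $t$. Choose a parked node $q$, from $S_0$ if possible. Then $\kappa(q)\ne c$. There are two cases.

- Suppose that $\kappa(q)\ne0$ and that this class occurs in a position at least $t+1$. Then all of $S_0$ is in the head, and some node of $S_0$ lies beyond position $t+1$. Move that node to the front, insert $q$ just after the occurrence of its class, and delete $v$.
- Otherwise, insert $q$ at the front if $\kappa(q)=0$, and just before an entry of its class if not. Then delete $v$.

In both cases positions $t,t+1$ keep their nodes, and $c$ is no longer exhausted. The node gained by the first $t+1$ positions lies in $S_0$ or outside $S_b$. So it suffices to treat $c=b$ first and $c=a$ second. ∎

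### The coefficients depend only on the classes

Let $\tau$ exchange two nodes $i,i'$ of a class $S_a$, and put $g=\varphi-\tau\varphi$. We claim that $g\in\mathcal T$.

The array $g$ changes sign under $\tau$, vanishes on triples that avoid $i$ and $i'$, and gives cost zero to every tight head. By Lemma 5 and its mirror,
$$g^{s-1}(h,i)+g^s(i,k)=0\tag{4}$$
whenever a tight head has $h,i,k$ in positions $s-1,s,s+1$ with $h,k\ne i'$.

Fix a third node $i''\in S_a$ and a position $1\le s\le\lceil L/2\rceil\le z-1$. Let $(i,k,s)$ be live, with $k\ne i',i''$. By Lemma 6 and relabeling, some tight head $\sigma$ contains this triple and omits $i''$ from its first $s+1$ positions. Move $i''$ to position $s+1$, dropping the last node if $i''$ was parked. This gives a tight head $\sigma'$. We obtain
$$g^s(i,k)=g^s(i,i'').$$
If $\sigma_{s-1}\ne i'$, this follows from (4) applied to both heads. If $\sigma_{s-1}=i'$, the difference of the two sides is $g(\sigma)-g(\sigma')=0$.

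So for $s\le\lceil L/2\rceil$, the value $g^s(i,k)$ is the same for all live triples with $k\ne i'$. By the mirror argument, for $s>\lceil L/2\rceil$ the value $g^{s-1}(h,i)$ is the same for all live triples with $h\ne i'$. Make these common values zero by adding opposite multiples of the flow arrays at $i$ and $i'$. This preserves (4) and the listed properties of $g$. Both terms of (4) now always vanish.

A live triple $(h,i,s-1)$ with $h\ne i'$ appears in (4), unless $|S_a|=3$ and $h\in S_a$. Indeed, if the successor of $i$ is $i'$, we can exchange the label $i'$ with one in $S_a\setminus\{i,i',h\}$. The same holds for triples leaving $i$.

If $|S_a|\ge4$, then among live triples $g$ can be nonzero only on those joining $i$ and $i'$. A head contains at most one of these, so $g$ vanishes there too.

If $|S_a|=3$, then among live triples $g$ can be nonzero only on those inside $S_a$. If a tight head contains just one such triple, $g$ vanishes on it. If it contains two, then $S_a$ fills three consecutive positions. By (H1), insert a parked node on one side of this block and delete the end node of the block on that side. One of the two triples stays in place and is now the only one. So $g$ vanishes on it, and therefore on the other as well. This proves the claim.

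Transpositions generate the group of relabelings within classes. Hence $\varphi$ is equivalent to its average over this group, and we may write its coefficients as $\varphi^t(a,b)$ with $a,b\in K$. By adding flow arrays summed over classes, and then constants on layers $0$ and $L$, we may also assume that every $\varphi^t(a,a)$ is zero.

### The coefficients do not depend on time

Let a tight head have classes $a\ne b$ in positions $t,t+1$, where $0\le t<\lceil L/2\rceil$. By Lemma 6, we may assume that some $v\in S_a$ and $v'\in S_b$ are absent from the first $t+1$ positions. Move $v'$ to position $t+2$, dropping the last node if necessary. Then apply Lemma 5 to $v$ with $s=t+1$. It shows that the pair $a,b$ is live in layer $t+1$ and that
$$\varphi^t(a,b)=\varphi^{t+1}(a,b).$$
The mirror argument moves every $t>\lfloor L/2\rfloor$ down by one. So $\varphi^t(a,b)$ takes a single value $f(a,b)$ on live triples, and we give it that value on the other triples too. The cost of a head is now the value of $f$ on its word.

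### The coefficients are those of $d$

Call a shortest round *small* if it has at most $p+3$ interior letters and none of them occurs more than three times in the interior. Every class has at least three nodes, and $L\ge 2w+4\ge p+3$. So repeating letters turns a small round into the word of a tight head. Thus $f$ is constant on the small rounds, which include the simple shortest rounds.

Let $R$ be a shortest round that is not simple. It has consecutive letters $a,b,c$ such that deleting $b$ leaves a round. Keep these three letters and the two ends. For each nonzero letter other than $a$ and $c$, also keep one occurrence different from the displayed $b$. Delete everything else. The result is small both with and without the displayed $b$. Hence $f(a,b)+f(b,c)=f(a,c)$, and deleting $b$ from $R$ does not change $f(R)$.

By induction, $f$ is constant on all shortest rounds. Since $d$ is a facet metric, $f(a,b)=\lambda d(a,b)+v_b-v_a$. So every head costs $\lambda$ times its length, which proves Proposition 4. ∎

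## 7. Lifted Comb Cuts

Let $k\ge3$ be odd, and let $A_1,B_1,\dots,A_k,B_k$ be disjoint subsets of $N$ of size $m$. The comb has handle $H=\bigcup_l A_l$ and teeth $T_l=A_l\cup B_l$. The remaining customers form $S_0$. For $U\subset N$, put
$$\ell_U(x)=\sum_{i\in U}y^1_i+\sum_{t=1}^{n-m}\sum_{i\notin U}\sum_{j\in U}x^t_{i,j}.$$
Let $E=E_1\cup E_2\cup E_3$ consist of the arcs $(i,j,t)$ that satisfy, for some $l$:

- $E_1$: $\ i\in A_l$, $\ j\notin T_l$ and $t\le m$;
- $E_2$: $\ i\in B_l$, $\ j\in H\setminus A_l$ and $t\le 2m$;
- $E_3$: $\ i\notin H\cup B_l$, $\ j\in A_l$ and $n-2m<t\le n-m$.

**Theorem 7.** *If $m\ge3$ and $n\ge(4k-1)m+3$, then the lifted comb cut*
$$\ell_H(x)+\sum_{l=1}^k\ell_{T_l}(x)-\sum_{(i,j,t)\in E}x^t_{i,j}\ \ge\ \frac{3k+1}{2}\tag{5}$$
*defines a facet of $P_n$.*

Inequality (5) arises from the ordinary comb inequality by lowering coefficients, so it dominates that inequality.

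*Proof.* Take $S_0$, the $A_l$ and the $B_l$ as classes. Let $d$ count the sets among $H,T_1,\dots,T_k$ that an arc enters. Fischetti [4] proved that comb inequalities define facets of the ATSP polytope on at least seven nodes; they are not nonnegativity bounds. The triangles $(B_l,S_0,B_{l'})$, $(S_0,B_l,A_l)$ and $(A_{l'},A_l,B_l)$ are tight for $l'\neq l$. By Lemma 1, $d$ is a facet metric with $\delta=(3k+1)/2$. The hypotheses of Theorem 2 hold, and (5) reads $\ell(x)-x(E)\ge\delta$.

**Validity.** Fix a padded head. Call an arc a *bridge* if it has exactly one end in $H$ and does not lie inside a tooth. Give an arc one *credit* for each of the following:

- it is a bridge;
- it leaves a class $A_l$ or $B_l$ that the head visits again;
- it leaves a tooth that the head visits again.

Let $\rho(U)$ be the number of visits to $U$, that is, of maximal runs of nodes of $U$. There are $\rho(A_l)+\rho(B_l)-\rho(T_l)$ arcs between $A_l$ and $B_l$. Therefore
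$$2\ell=\#\text{bridges}+\sum_l\bigl(\rho(A_l)+\rho(B_l)+\rho(T_l)\bigr)=3k+\#\text{credits}.\tag{6}$$
Since $3k$ is odd, it suffices to find two credits for each arc of $E$ in the head. Only $m-1$ nodes are parked, so:

> **(B)** Any $c$ of the classes $A_l,B_l$ together occupy more than $(c-1)m$ positions of the head.

Each arc of $E_1\cup E_2$ keeps up to two of its own credits.

- An arc of $E_1$ has a tooth credit, by (B). It lacks a second credit only if it stays in $H$ and is the last exit from $A_l$. Call this a shortage of *type I*.
- An arc of $E_2$ is a bridge. It lacks a second credit only if it is the last exit from $T_l$. Call this *type II*.

An arc of $E_3$ keeps its bridge credit and starts a visit to $H$. If that visit ends with a bridge, the arc also takes the credit for that bridge, which is not in $E$. Otherwise the visit ends with an arc from some $A_l$ to $B_l$. This arc belongs to a visit to $T_l$ within the last $m$ positions, and different arcs of $E_3$ give different such visits. By (B), there is a preceding visit to $T_l$. We call the arc that ends it the *donor*.

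The donor has both a class credit and a tooth credit. It can give one of them to our arc unless it lies in $E_1$ and is not a bridge. Call this last case a shortage of *type III*.

Each shortage is one credit. It confines a union $U$ of $c$ classes to $cm$ positions of the head:

| Type | $U$ | Positions |
|---|---|---|
| I | $A_l$ | the first $m$ |
| II | $T_l$ | the first $2m$ |
| III | $T_l$ | the first $m$ and the last $m$ |

All three regions contain the first $m$ positions, so by (B) all shortages concern the same tooth $T_l$. Each type occurs at most once, and type III excludes the other two. It remains to find one unused credit, or two if types I and II both occur. In the latter case take $U=T_l$.

Let $e$ be the first arc entering $H$. It occurs no later than the first entry into $A_l$, which lies in the initial part of the region above. If $e$ comes from $S_0$ or the depot, its bridge credit is unused.

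Otherwise $e$ leaves some $B_{l'}$, and this class is visited again. If $B_{l'}\not\subset U$, this follows from (B). If $B_{l'}\subset U$, it follows from the description of types II and III. So $e$ either lies inside a tooth and has a credit, or is a bridge with three credits. In both cases it has an unused credit unless it is a donor.

If $e$ were a donor, the next visit to $T_{l'}$ would lie in the last $m$ positions. For $l'=l$ this contradicts the early visit to $A_l$. For $l'\ne l$ it confines the $c+2$ classes of $U\cup T_{l'}$ to at most $(c+1)m$ positions, contrary to (B). So $e$ has an unused credit.

If types I and II both occur, let $e'$ end the visit to $H$ that contains the type I arc. It precedes the type II arc and leaves some $A_{l'}$ with $l'\ne l$. By (B), $A_{l'}$ is visited again and $e'$ is not a donor. As before, $e'$ has an unused credit. This proves validity.

**Dead arcs.** By validity, tours that are tight for (2) avoid $E$. So the arcs of $E$ are dead, and those tours are also tight for (5).

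We describe heads by words, with the following conventions.

- The first listed class is reduced to one node, its other nodes are parked, and it is preceded by $u$ nodes of $S_0$.
- The other listed classes appear in full, and a displayed $0$ is one node of $S_0$.
- The symbol $*$ stands for the rest of $S_0$, followed by the teeth $4,\dots,k$ in blocks $B_lA_lA_{l+1}B_{l+1}$.

Before any displayed $0$, the arc leaving the $r$-th listed class lies in layer $(r-1)m+1+u$.

The words
$$A_1B_1B_2A_2A_3B_3*,\quad B_1A_1(0)B_2A_2A_3B_3*,\quad B_1(0)B_2A_2A_1A_3B_3*,\quad B_1A_1A_2B_2A_3B_3*$$
have one credit each, with or without the $0$ in parentheses. By (6) they are tight for (2). Let $u$ range from $0$ to $z-1$ and permute the teeth. For arcs inside a class, keep two nodes of the first class and park a node of $S_0$.

These heads and Lemma 3 show that a dead arc in a layer $t\le L/2$ either lies in $E_1$, or goes from $B_l$ to $A_{l'}$ with $l'\ne l$ and $t\le3m$. Reversing a head preserves its length. So the dead arcs with $L/2<t<L$ are among the reversals of these arcs, with $t$ replaced by $L-t$. Every class can end a tight head, so by (H3) and Lemma 3 the layers $t\ge L$ have no dead arcs.

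**Facet property.** Let an affine function vanish on the face of (5). By Proposition 4, it equals $\lambda(\ell-x(E)-\delta)+\gamma x$ on $P_n$, with $\gamma$ supported on the dead arcs. Then $\gamma x=0$ on the face.

Consider the heads in the following table. In the last two rows it is the *last* listed class that is reduced to one node, and the $u$ nodes of $S_0$ follow it. We take $0\le u<m$, except in the last row, where $0\le u<3m$.

| Target arc | Layers | Word |
|---|---|---|
| $A_1\to S_0$ | $1,\dots,m$ | $A_1\,0\,B_1B_2A_2A_3B_3*$ |
| $A_1\to B_2$ | $1,\dots,m$ | $A_1B_2A_2A_3B_3B_1*$ |
| $A_1\to A_2$ | $1,\dots,m$ | $A_1A_2B_2B_1B_3A_3*$ |
| $B_1\to A_2$ | $1,\dots,m$ | $B_1A_2B_2B_3A_3A_1*$ |
| $B_1\to A_2$ | $m+1,\dots,2m$ | $A_1B_1A_2B_2B_3A_3*$ |
| $B_2\to A_1$ | $2m+1,\dots,3m$ | $B_1A_2B_2A_1A_3B_3*$ |
| $S_0\to A_1$, $\ B_2\to A_1$ | $L-m,\dots,L-1$ | reversals of the first two rows |
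| $A_3\to A_1$ | $L-m,\dots,L-1$ | $B_1A_2B_2*B_3A_3A_1$ |
| $A_3\to B_1$ | $L-3m,\dots,L-1$ | $A_1A_2B_2*B_3A_3B_1$ |

Each head has three credits and exactly one arc of $E$, so it is tight for (5). Apart from its target, it uses only live arcs and arcs covered by earlier rows. Up to permuting teeth and relabeling within classes, the targets include every dead arc. Reading down the table gives $\gamma=0$.

The non-tight tour of Lemma 3 shows that the face is proper. Hence it is a facet. ∎

## 8. Limits and Open Questions

Neither constant $3$ in Theorem 2 can be lowered to $2$. Take $p=1$ and $n\ge6$, and recall from [1] the two-cycle cuts $x^t_{i,j}\le\sum_{k\ne i,j}x^{t+1}_{j,k}$. In both examples below, (H2) shows that all arcs are live, yet (2) is not a facet.

- If $S_1=\{1,2\}$, the face of (2) is strictly contained in the face of the two-cycle cut for $(2,1,n-2)$.
- If $S_0=\{r,r'\}$, the slack of (2) is the indicator that $\pi_2\in S_0$ and $\pi_1,\pi_3\in S_1$. This is the sum of the slacks of the two-cycle cuts for $(r,r',1)$ and $(r',r,1)$. So the value $|S|=n-2$, which the statement in the talk version of [1] admits, must be excluded.

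Three questions remain open.

- Can the coefficients of the dead arcs in Theorem 2 always be chosen no larger than in (2), as they are for subtours and for the combs of Theorem 7?
- For $p\geq 2$, how small can the class of the depot be?
- Do the lifted comb cuts help in branch-cut-and-price? We have made no computational tests.
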